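\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption A}

\begin{document}

\title{Convergence of the Spectral Projected Subgradient Method without the Uniform Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the almost sure convergence theorem of Kreji\'c, Krklec Jerinki\'c and Ostoji\'c for the Spectral Projected Subgradient method with variable sample size. Earlier arguments start from uniform convergence of the sample average functions on the feasible set. We first select one cluster point of the iterates and then prove that it is optimal by a single convexity inequality. The only probabilistic result needed is the law of large numbers for real random variables. The proof also shows that the assumed bound on the subgradients is redundant for cumulative samples. With one more paragraph it covers non-cumulative samples, for which almost sure uniform convergence can fail.
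\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$ be nonempty, convex and compact, let $\xi$ be a random vector in $\mathbb{R}^m$, and let $F:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}$ be convex, but not necessarily differentiable, in its first argument. The problem of interest is
\begin{equation}\label{prob}
\min_{x\in\Omega} f(x)=E(F(x,\xi)).
\end{equation}
Given independent copies $\xi_1,\xi_2,\ldots$ of $\xi$ and a finite index set $\mathcal{N}$, the Sample Average Approximation (SAA) of $f$ is
\[
f_{\mathcal{N}}(x)=\frac{1}{|\mathcal{N}|}\sum_{i\in\mathcal{N}}F(x,\xi_i).
\]

The Spectral Projected Subgradient (SPS) method of Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{KKO} takes one projected subgradient step on an SAA function in each iteration, while the sample size tends to infinity. Their main result \cite[Theorem 3.1]{KKO} says that, almost surely (a.s.), the lower limit of the objective values is optimal, and that the iterates converge to a solution if the SAA errors satisfy a summability condition. The proof argues by contradiction, with an auxiliary nearly optimal point, and rests on the Uniform Law of Large Numbers (ULLN) \cite[Theorem 7.48]{SDR}. The adaptive variant in \cite{KO} is analyzed along the same lines. Uniform SAA error bounds are also used in recent work on nonconvex problems \cite{AJPT}.

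Subgradient steps on a changing sequence of functions go back to the literature on nonstationary optimization, see \cite{Eremin}, \cite{EG}. The shortest route to the theorem that we know from earlier work goes through $\varepsilon$-subgradient methods \cite{AIS}, \cite{BBR}, \cite{CL}, \cite{LPS}. It has two parts. First, the ULLN shows that the SAA subgradients are approximate subgradients of $f$ on $\Omega$, with errors that tend to zero. Second, one sums the usual estimate for the distance to a solution. The second part takes a few lines, and the first contains the only substantial theorem. The standard proof of the ULLN introduces random local moduli of continuity, applies dominated convergence and the scalar law of large numbers to them, and combines the estimates over a finite cover of $\Omega$. For convex functions one can instead prove uniform boundedness, deduce a common Lipschitz constant and pass to a finite net \cite[Theorems 10.6 and 10.8]{Rock}.

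The proof below does without the first part. We apply the distance estimate to the SAA functions themselves, so that it contains no sampling error, and use it to select a convergent subsequence of iterates. What remains is a one-sided comparison with $f$ at one point, and this follows by reflecting the iterate in the center of a small cube. No uniform error bound, modulus of continuity, Lipschitz estimate or covering is needed.

The individual tools are classical. The distance estimate, and the tail sum that turns an optimal cluster point into a limit, are those of \cite{AIS}, \cite{CL}, and we claim no improvement of these two steps. Bounding a convex function from above by its values at vertices, and from below by reflection, is a textbook device; related arguments underlie \cite[Section 10]{Rock} and the convexity lemma of \cite{Pollard}. The principle that a lower bound along convergent sequences can replace uniform convergence comes from the theory of epi-convergence \cite{KW}, \cite{SW}. What is ours is the arrangement of these tools for SPS, which gives:
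\begin{itemize}
\item[i)] a self-contained proof of both assertions of \cite[Theorem 3.1]{KKO}, in which one convexity inequality takes the place of the ULLN;
\item[ii)] the same assertions without a bound on the subgradients, when the samples are cumulative;
\item[iii)] a proof for non-cumulative samples of arbitrarily slow growth, where the appeal to the ULLN is not available.
\end{itemize}

Section 2 recalls the algorithm. Section 3 contains the proof and its extensions, and Section 4 concludes. The algorithm is unchanged, so we refer to \cite{KKO} for numerical results.

\section{The Method}

Let $P_\Omega$ be the Euclidean projection onto $\Omega$. Iteration $k$ uses a sample $\mathcal{N}_k$ of size $N_k$, and we write $\phi_k=f_{\mathcal{N}_k}$. The following algorithm is from \cite{KKO}.

\medskip
\noindent{\bf Algorithm 1: SPS}
\begin{itemize}
\item[S0] \textit{Initialization.} Fix $0<C_1<1<C_2<\infty$ and $0<\underline{\zeta}\le\overline{\zeta}<\infty$. Take $x_1\in\Omega$, $\zeta_1\in[\underline{\zeta},\overline{\zeta}]$, a sample $\mathcal{N}_1$, and $k=1$.
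\item[S1] \textit{Direction.} Take any $\bar g_k\in\partial\phi_k(x_k)$.
\item[S2] \textit{Step size.} Take any $\alpha_k\in[C_1/k,C_2/k]$.
\item[S3] \textit{Main update.} Put $x_{k+1}=P_\Omega(x_k-\alpha_k\zeta_k\bar g_k)$ and $s_k=x_{k+1}-x_k$.
\item[S4] \textit{Sample size update.} Select the next sample $\mathcal{N}_{k+1}$.
\item[S5] \textit{Spectral coefficient update.} Take $y_k\in\partial\phi_k(x_{k+1})-\bar g_k$ and let $\zeta_{k+1}$ be the point of $[\underline{\zeta},\overline{\zeta}]$ nearest to $s_k^Ts_k/s_k^Ty_k$.
\item[S6] Increase $k$ by one and return to S1.
\end{itemize}

We count from $k=1$ so that the interval in S2 is defined. If the quotient in S5 is undefined, any value in $[\underline{\zeta},\overline{\zeta}]$ may be used. All that we need from S2 and S5 is that $t_k=\alpha_k\zeta_k$ satisfies
\begin{equation}\label{steps}
a/k\le t_k\le b/k,\qquad a=C_1\underline{\zeta},\quad b=C_2\overline{\zeta}.
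\end{equation}
In particular, $\sum_k t_k=\infty$ and $\sum_k t_k^2<\infty$. The steps may depend on the samples in any way, so the line search version LS-SPS of \cite{KKO} is included.

\section{Convergence}

We keep the assumption of \cite{KKO}.

\begin{assumption}\label{A}
The functions $F(\cdot,\xi)$ are convex and continuous, with a common lower bound $C$. On each compact subset of $\mathbb{R}^n$, $|F(\cdot,\xi)|$ is bounded by an integrable function of $\xi$.
\end{assumption}

Then $f$ is finite and convex on $\mathbb{R}^n$, hence continuous. So \eqref{prob} has a nonempty solution set $X^*$, and we denote the optimal value by $f^*$. Put
\[
e_k=\max_{x\in\Omega}|\phi_k(x)-f(x)|.
\]

We begin with cumulative samples, $\mathcal{N}_k=\{1,\ldots,N_k\}$. The sizes $N_k$ may be random and need not be monotone. Other samples are treated in Section \ref{noncum}. The only result from probability used in the next proof is the strong law of large numbers: the averages of i.i.d.\ integrable real random variables converge a.s.\ to their mean.

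\begin{theorem}[{\cite[Theorem 3.1]{KKO}}]\label{main}
Let Assumption A\ref{A} hold and let $\Omega$ be convex and compact. Let $\{x_k\}$ be produced by SPS with $N_k\to\infty$ and $\|\bar g_k\|\le G$ for all $k$. Then the following hold with probability one:
\begin{itemize}
\item[(a)] $\liminf_{k\to\infty}f(x_k)=f^*$;
\item[(b)] if $\sum_k e_k/k<\infty$, then $\{x_k\}$ converges to a point of $X^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\hat x\in X^*$. The set $D=\mathbb{Q}^n\cup\{\hat x\}$ is countable, so by the strong law almost every sample path satisfies
\begin{equation}\label{lln}
\phi_k(q)\to f(q)\quad\text{for all } q\in D.
\end{equation}
Fix such a path. Since $P_\Omega$ is nonexpansive, every $y\in\Omega$ satisfies
\begin{equation}\label{basic}
\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2t_k\,\bar g_k^T(x_k-y)+t_k^2G^2.
\end{equation}
Let $u_k=\bar g_k^T(x_k-\hat x)$. Summing \eqref{basic} with $y=\hat x$ shows that the partial sums of $\sum_k t_ku_k$ are bounded above. As $\sum_k t_k=\infty$, there is an infinite set $K\subseteq\mathbb{N}$ with $\limsup_{k\in K}u_k\le0$.

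By compactness we may assume that $\lim_{k\in K}x_k=x^*\in\Omega$. Take a cube with rational vertices that has $x^*$ in its interior. Let $V$ be its vertex set and $q$ its center. For large $k\in K$ the cube contains $x_k$, and hence also the reflected point $2q-x_k$. Convexity and the subgradient inequality $\phi_k(x_k)\le\phi_k(\hat x)+u_k$ give
\begin{equation}\label{cube}
2\phi_k(q)\le\phi_k(x_k)+\phi_k(2q-x_k)\le\phi_k(\hat x)+u_k+\max_{v\in V}\phi_k(v).
\end{equation}
Letting $k\to\infty$ in $K$ and using \eqref{lln}, we get $2f(q)\le f^*+\max_{v\in V}f(v)$. Shrinking the cube to $x^*$, we get $2f(x^*)\le f^*+f(x^*)$ by continuity of $f$. Thus $x^*\in X^*$ and $\lim_{k\in K}f(x_k)=f^*$, which proves (a).

Since $x^*$ is optimal, $\bar g_j^T(x_j-x^*)\ge\phi_j(x_j)-\phi_j(x^*)\ge-2e_j$ for all $j$. Summing \eqref{basic} with $y=x^*$ therefore gives
\[
\sup_{l\ge k}\|x_l-x^*\|^2\le\|x_k-x^*\|^2+\sum_{j\ge k}\left(4t_je_j+t_j^2G^2\right).
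\]
If $\sum_j e_j/j<\infty$, the series converges by \eqref{steps}, and the right-hand side tends to zero along $K$. This proves (b).
\end{proof}

The iterate $x_k$ depends on the sample, so the scalar law of large numbers says nothing directly about $\phi_k(x_k)$. This is the difficulty that the ULLN resolves in the earlier proofs. In the two outer expressions of \eqref{cube}, the function $\phi_k$ is evaluated only at points of $D$. The cube depends on the sample path, but that is harmless because \eqref{lln} holds at all points of $D$ at once.

The constant $G$ may also depend on the path, and this lets us drop one hypothesis.

\begin{corollary}
For cumulative samples, Theorem \ref{main} holds without the assumption $\|\bar g_k\|\le G$.
\end{corollary}

\begin{proof}
Let $V\subset\mathbb{Q}^n$ be the vertex set of a cube that contains every point within distance $1$ of $\Omega$. If $\bar g_k\neq0$, the subgradient inequality gives
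\[
\|\bar g_k\|\le\phi_k\left(x_k+\bar g_k/\|\bar g_k\|\right)-\phi_k(x_k)\le\max_{v\in V}\phi_k(v)-C.
\]
On each path that satisfies \eqref{lln}, the right-hand side is bounded in $k$.
\end{proof}

Finite sums need no separate argument. If the full sample is used from some iteration on, then $\phi_k=f$ and $e_k=0$ for large $k$. Hence \eqref{lln} is trivial, and the last display bounds $\bar g_k$ for large $k$, with $\min_\Omega f$ in place of $C$. The iterates therefore converge to a solution, which is \cite[Corollary 3.2]{KKO}.

\subsection{Non-cumulative samples}\label{noncum}

The description of SPS in \cite{KKO} also admits samples that are not cumulative. For these, $N_k\to\infty$ does not imply that $e_k\to0$ a.s., which is the property used in the proof given there. For example, take $\Omega=[-1,1]$ and $F(x,\xi)=|1+\xi x|$, where $\xi=\pm1$ with equal probabilities. Use disjoint samples of sizes $N_k=\lceil\log_2(k+1)\rceil$. Then $e_k=1$ exactly when all signs in the $k$th sample agree. These events are independent and have probabilities $2^{1-N_k}\ge1/(k+1)$. By the second Borel--Cantelli lemma, a.s.\ $e_k=1$ infinitely often.

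The weak law of large numbers still gives
\begin{equation}\label{weak}
\phi_k(x)\to f(x)\ \text{ in probability, for each fixed } x\in\mathbb{R}^n.
\end{equation}
Indeed, suppose that $N_k\to\infty$ a.s.\ and that, given $N_k$, the $k$th sample consists of i.i.d.\ copies of $\xi$. This includes arbitrary deterministic index sets, as well as fresh samples whose sizes are chosen from the past. For $\varepsilon>0$ put $p(N)=P(|f_{\{1,\ldots,N\}}(x)-f(x)|>\varepsilon)$. Then $p(N)\to0$, and $P(|\phi_k(x)-f(x)|>\varepsilon)=E(p(N_k))\to0$ by bounded convergence.

Property \eqref{weak} is enough, because our proof uses \eqref{lln} only along $K$.

\begin{theorem}\label{general}
Theorem \ref{main} holds for every choice of samples that satisfies \eqref{weak}.
\end{theorem}

\begin{proof}
Keep $\hat x$, $D$ and $u_k$ as above. It suffices to find, on almost every path, an infinite set $K$ along which \eqref{lln} holds and $\limsup u_k\le0$. The last two paragraphs of the proof of Theorem \ref{main} then apply unchanged.

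Write $D=\{q_1,q_2,\ldots\}$ and put
\[
r_k=\sum_{i\ge1}2^{-i}\min\{1,|\phi_k(q_i)-f(q_i)|\},\qquad
R_l=\frac{1}{\ln l}\sum_{k=1}^{l}\frac{r_k}{k}\quad(l\ge2).
\]
By \eqref{weak}, $E(r_k)\to0$. Hence $E(R_l)\to0$, and Fatou's lemma gives $\liminf_l R_l=0$ a.s. Fix such a path. The partial sums of $\sum_k t_ku_k$ are bounded above by \eqref{basic}, and $t_k\le b/k$, so for each integer $j\ge1$
\[
\liminf_{l\to\infty}\frac{1}{\ln l}\sum_{k=1}^{l}t_k(u_k+jr_k)\le0.
\]
Thus $u_k+jr_k\le1/j$ for infinitely many $k$, since otherwise this lower limit would be at least $a/j$. Choose such an index $k_j$ for each $j$, with $k_1<k_2<\cdots$. Because $r_k\ge0$ and $u_k\ge-G\operatorname{diam}\Omega$, we have
\[
u_{k_j}\le\frac1j,\qquad r_{k_j}\le\frac{1+G\operatorname{diam}\Omega}{j}.
\]
So $K=\{k_1,k_2,\ldots\}$ has both required properties.
\end{proof}

\section{Conclusions}

The convergence theorem for SPS follows from the scalar law of large numbers and two inequalities. The classical estimate \eqref{basic} selects a cluster point, the convexity inequality \eqref{cube} shows that it is optimal, and \eqref{basic} then makes it the limit under the summability condition. The uniform error $e_k$ enters only through that condition. Since the SAA values are needed only at fixed points and along one subsequence, the same argument covers finite sums and non-cumulative samples.

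\end{document}
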